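# Polynomially many subspace minimizations solve a convex problem with slightly perturbed bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization of a differentiable convex function with bounded level sets over a polytope with $n$ variables and $m$ constraints is examined from the backward error point of view. Cost is measured by the number of exact subspace minimizations, in which some constraints are held at chosen values and the others are ignored. It is shown that $O(n^5(n\log 2n+\log m+\log\log(1/\epsilon)))$ of them suffice to find, deterministically, an exact minimizer of the same function for bounds tightened by a relative amount of at most $\epsilon$. No constant associated with the function enters this estimate, and no nondegeneracy is assumed. The auxiliary computations may take exponential time. For simple bounds they can be made polynomial, the count then becoming polynomial in $n$ and $\log(1/\epsilon)$. Polynomial counts for the unperturbed problem are deduced for random bounds (with high probability) and for convex polynomials with integer data.

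**Keywords:** convex optimization, bound constraints, backward error, active-set methods, worst-case complexity.

## 1 Introduction

Active-set methods treat a problem with inequality constraints by solving a sequence of problems without them. In the bound-constrained case, some variables are held fixed, the objective is minimized with respect to the others, and the choice of fixed variables is then revised (see Hager and Zhang [13], for example). A box in $\mathbb R^n$ has $3^n$ faces, and it is natural to ask how many of these subspace minimizations are really needed.

For general convex functions, the available answers are of two kinds. Those of the first kind depend on the function. Burke and Moré [2] and Facchinei, Fischer and Kanzow [7] identify the active constraints close enough to a solution, and Nutini, Schmidt and Hare [20] bound the number of iterations needed in terms of a condition number and a strict complementarity margin. Those of the second kind depend on the dimension only, but are not polynomial. For a strictly convex function with one bound per variable, the deterministic method of Szabó and Welzl [22] needs $O(1.61^n)$ subproblems, and the randomized method of Gärtner [9] needs $e^{O(\sqrt n)}$ in expectation. Classical pivoting rules are exponential already for quadratics (Fathi [8]).

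Much more is known for linear and quadratic objectives (Tardos [23], Chubanov [4], Cui, Li and Miao [5], Ma, Végh and Vladu [17]), and for oracle problems with rational or polyhedral structure (Grötschel, Lovász and Schrijver [12], Jiang [15], Dadush, Végh and Zambelli [6]). A general convex function offers no such structure.

Gratton, Mouffe and Toint [11] proposed accepting a point when it exactly solves a problem whose gradient and bounds are close to the given ones, and they treated these two perturbations as competing criteria. Our aim is to study the end of this trade-off where *the gradient may not be perturbed at all*. An acceptable point must then lie close to certain bounds, make the other components of the gradient vanish exactly, and give every multiplier the correct sign, however small it is. The combinatorial part of the problem is therefore still present.

We show that it nevertheless has polynomial cost. For every differentiable convex function with bounded level sets, a relative backward error $\epsilon$ on the bounds of a box is reached after

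$$O\big(n^6\log 2n+n^5\log\log(1/\epsilon)\big)$$

exact subspace minimizations, with an absolute implied constant. The count is thus polynomial even for $\epsilon=2^{-2^n}$, and it extends to general polytopes. To the best of our knowledge, no polynomial estimate independent of the function was previously available. In comparison with [9, 22], the method takes two liberties: it moves the bounds by $\epsilon$, and its subproblems may hold variables at values other than their bounds. Only subproblems are counted in this estimate. For boxes, we also give a variant whose remaining work is polynomial and whose count grows like $\log(1/\epsilon)$.

Several ingredients are borrowed. Fixing one constraint at a time follows Tardos [23] and Chubanov [4]. Cutting at centerpoints is a known technique (see Basu and Oertel [1]). Shifting bounds to avoid degeneracy goes back to Charnes [3], and is also used by Gill, Murray, Saunders and Wright [10] and by Kelner and Spielman [16]. The main new ingredient is a procedure which extracts from $O(n^2)$ subspace minimizations a cutting plane whose *depth depends on the dimension only*.

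Section 2 defines the backward error and the cost model, and states the main theorem. Deep cuts are constructed in Section 3 and used to prove the theorem in Section 4. Section 5 returns to the unperturbed problem, and Section 6 concludes.

## 2 Backward error on the bounds

### 2.1 The problem and its perturbations

We consider

$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathbb R^n \mid s_i(x)\ge 0,\ i=1,\dots,m\}, \tag{1}$$

where $s_i(x)=a_i^Tx-b_i$, under the following assumptions.

**AS.1** The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and its level sets are bounded.

**AS.2** The set $\mathcal F$ is bounded and has nonempty interior.

We write $\omega_i=\max_{\mathcal F}s_i$. In the bound-constrained case $l\le x\le u$, we have $m=2n$, and $\omega_i=u_j-l_j$ for both bounds on the $j$-th variable.

A point $x\in\mathcal F$ is called *$\epsilon$-exact* if it minimizes $f$ on

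$$\mathcal F_\Delta=\{x \mid s_i(x)\ge \Delta b_i,\ i=1,\dots,m\}\quad\text{for some } \Delta b \text{ with } 0\le \Delta b_i\le\epsilon\,\omega_i . \tag{2}$$

For a box, this says that, for every $j$,

$$[\nabla f(x)]_j>0\ \Rightarrow\ x_j-l_j\le\epsilon(u_j-l_j),\qquad [\nabla f(x)]_j<0\ \Rightarrow\ u_j-x_j\le\epsilon(u_j-l_j).$$

After scaling the box to the unit cube, this is the infinity-norm stopping rule obtained in [11, equation (25)] when the weight on the gradient perturbation tends to infinity.

### 2.2 The cost of meeting the stopping rule

A *subspace minimization* takes a point $z\in\mathcal F$ and a set $\mathcal W$ of constraints with linearly independent normals. It returns any solution $y$ of

$$\min f(x)\quad\text{subject to}\quad s_i(x)=s_i(z)\quad (i\in\mathcal W), \tag{3}$$

together with $\nabla f(y)$. A solution exists by AS.1, but need not be feasible for (1). For a box, (3) is an unconstrained minimization with respect to some of the variables. If $|\mathcal W|=n$, it is a gradient evaluation. Our algorithms use exact real arithmetic and have no other access to $f$.

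Logarithms are natural and all implied constants are absolute. For $\tau\in(0,1/4]$, we define

$$T(\tau)\stackrel{\rm def}{=}n^5\big(n\log 2n+\log m+\log\log(1/\tau)\big).$$

**Theorem 2.1** *Suppose that AS.1 and AS.2 hold and that $\epsilon\in(0,1/4]$. Then a deterministic algorithm finds an $\epsilon$-exact point with $O(T(\epsilon))$ subspace minimizations and a finite, possibly exponential, number of arithmetic operations and comparisons.*

The theorem also controls the objective value. Let $\mathcal F$ be a box with center $x_c$, and let $x_*$ solve (1). The point $(1-2\epsilon)x_*+2\epsilon x_c$ belongs to $\mathcal F_\Delta$, so every $\epsilon$-exact point $x$ satisfies

$$f(x)-f(x_*)\le 2\epsilon\,\big(f(x_c)-f(x_*)\big).$$

With function and gradient evaluations alone, the worst-case cost of such an accuracy grows at least like $\log(1/\epsilon)$ (Nemirovski and Yudin [19]).

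## 3 Deep cuts from subspace minimizations

A gradient at a point $c$ gives a cutting plane through $c$. Such planes can squeeze the region containing the solution into a thin valley without revealing in which direction the valley descends. We need a cut that removes a whole neighborhood of $c$.

### 3.1 The case of a cube

Let $\phi:\mathbb R^p\to\mathbb R$ satisfy AS.1, with $p\ge1$, and define

$$\mathcal Q=[-1,1]^p,\qquad \mathcal S=\Big\{\xi\in\mathbb R^p \ \Big|\ \phi(\xi)\le\min_{\mathcal Q}\phi\Big\},\qquad \kappa=4p^2,\qquad r=\kappa^{-p}.$$

The following algorithm moves fixed variables by $r$ against the sign of their derivative. It releases a variable once that derivative has been large with both signs.

**Algorithm A.** Set $\mathcal J=\{1,\dots,p\}$ and $\sigma=0\in\mathbb R^p$.

1. Minimize $\phi$ subject to $\xi_j=-r\sigma_j$ for $j\in\mathcal J$, obtaining $y$. If $\nabla\phi(y)=0$, return $y$. Otherwise set $g=\nabla\phi(y)/\|\nabla\phi(y)\|_\infty$.
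2. If ${\rm sign}(g_j)=\sigma_j$ for all $j\in\mathcal J$ with $|g_j|\ge 1/(2p)$, return $g$.
3. Choose $j\in\mathcal J$ with $|g_j|\ge1/(2p)$ and ${\rm sign}(g_j)\ne\sigma_j$. If $\sigma_j=0$, set $\sigma_j={\rm sign}(g_j)$. Otherwise remove $j$ from $\mathcal J$ and reset $\sigma=0$. Go to Step 1.

**Theorem 3.1** *Algorithm A terminates after at most $(p+1)(p+2)/2$ minimizations. It returns either a global minimizer of $\phi$ that belongs to $\mathcal Q$, or a vector $g$ with $\|g\|_\infty=1$ such that*

$$g^T\xi\le -r/2\quad\text{for all }\xi\in\mathcal S. \tag{4}$$

**Proof.** Call a *stage* a maximal sequence of iterations with the same $\mathcal J$. Every iteration of a stage except the last makes a new component of $\sigma$ nonzero, so a stage has at most $|\mathcal J|+1$ iterations. If $\mathcal J$ is empty, the algorithm stops in Step 1. Summing over $|\mathcal J|=0,\dots,p$ gives the count.

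We prove by induction on the stages that

$$\|\xi\|_\infty\le\kappa^{\,p-|\mathcal J|}\max\{r,\|\xi_{\mathcal J}\|_\infty\}\quad\text{for all }\xi\in\mathcal S, \tag{5}$$

where the norm of an empty vector is zero. This is clear in the first stage.

Assume (5), and let $y$ be computed in the current stage, so that $\|y_{\mathcal J}\|_\infty\le r$. If $y\in\mathcal S$, then (5) gives $\|y\|_\infty\le\kappa^pr=1$, that is $y\in\mathcal Q$. If $y\notin\mathcal S$, then $\phi(y)>\min_{\mathcal Q}\phi$. In both cases,

$$\phi(y)\ge\min_{\mathcal Q}\phi\ge\phi(\xi)\quad\text{for all }\xi\in\mathcal S. \tag{6}$$

If $\nabla\phi(y)=0$, then $y$ is a global minimizer. It therefore lies in $\mathcal S$, and hence in $\mathcal Q$, as required. Otherwise $g$ vanishes outside $\mathcal J$, and (6) and convexity give

$$g^T\xi\le g^Ty=-r\,g^T\sigma\quad\text{for all }\xi\in\mathcal S. \tag{7}$$

Suppose that the algorithm stops in Step 2. One term of $g^T\sigma$ then equals 1, and each of the others is at least $-1/(2p)$. Thus $g^T\sigma\ge1/2$, and (4) follows from (7).

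Suppose finally that $j$ is removed in Step 3. The current stage has then produced two vectors satisfying (7), one with $g_j\ge1/(2p)$ and one with $g_j\le-1/(2p)$. Let $\xi\in\mathcal S$ and $R=\max\{r,\|\xi_{\mathcal J\setminus\{j\}}\|_\infty\}$. For each of the two vectors, (7) implies

$$g_j\xi_j\le pr+(p-1)R\le 2pR .$$

Hence $|\xi_j|\le4p^2R=\kappa R$, and so $\max\{r,\|\xi_{\mathcal J}\|_\infty\}\le\kappa R$. Substituting this in (5) gives (5) for the next stage. □

As an illustration, take $p=2$ and

$$\phi(\xi)=\tfrac12M(\xi_1-\xi_2-r/2)^2+\tfrac12(\xi_2-2)^2,$$

with $M$ large, and let Step 3 choose the smallest index. The gradients at $(0,0)$ and $(r,0)$ are nearly opposite and nearly orthogonal to the valley, so $\xi_1$ is released. The next two minimizations land on the valley floor and return $g=(0,-1)$. Four minimizations suffice, however large $M$ is.

### 3.2 Sections of the feasible set

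A *section* is a nonempty set $\mathcal G$ obtained from $\mathcal F$ by prescribing the values of some of the $s_i$. Its affine hull $\mathcal L$, of dimension $p$, is defined by prescribing $n-p$ of the $s_i$ with independent normals.

Assume $p\ge1$, and let $\mathcal I$ be the set of indices $i$ for which $s_i$ is not constant on $\mathcal L$. We introduce the normalized slacks and the inner polytopes

$$t_i(x)=\frac{s_i(x)}{\max_{\mathcal G}s_i}\quad(i\in\mathcal I),\qquad \mathcal G[\eta]=\{x\in\mathcal L\mid t_i(x)\ge\eta \text{ for all } i\in\mathcal I\}.$$

Then $\mathcal G[0]=\mathcal G$. Averaging maximizers of the $t_i$ shows that $\mathcal G[1/m]$ is nonempty. For $0<\eta\le1/m$, we may therefore define

$$\mathcal K(\eta)=\Big\{x\in\mathcal G\ \Big|\ f(x)\le\min_{\mathcal G[\eta/2]}f\Big\}.$$

This set contains all minimizers of $f$ on $\mathcal G$. We also define the relative neighborhood of $c\in\mathcal G[\eta]$ by

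$$\mathcal N(c)=\{x\in\mathcal L\mid |t_i(x)-t_i(c)|\le\delta\,t_i(c)\text{ for all }i\in\mathcal I\},\qquad \delta=(2n)^{-2n-3}.$$

**Lemma 3.2** *Let $0<\eta\le1/m$ and $c\in\mathcal G[\eta]$. With $O(n^2)$ subspace minimizations, one finds either a minimizer of $f$ on $\mathcal L$ that belongs to $\mathcal G$, or a closed halfspace $\mathcal H$ of $\mathcal L$ such that*

$$\mathcal K(\eta)\subseteq\mathcal H\quad\text{and}\quad\mathcal H\cap\mathcal N(c)=\emptyset. \tag{8}$$

**Proof.** The functions $q_i(x)=t_i(x)/t_i(c)-1$ are linear forms in $x-c$ on $\mathcal L$. They have rank $p$, because $\mathcal G$ is bounded. Choose $p$ of them, $q_{i_1},\dots,q_{i_p}$, whose determinant is largest in absolute value. By Cramer's rule, every $q_i$ is a combination of these with coefficients in $[-1,1]$.

Take $\xi_j=2p\,q_{i_j}(x)$ as coordinates on $\mathcal L$, and let $\phi$ be $f$ in these coordinates. On $\mathcal Q$ we have $|q_i|\le1/2$ for all $i\in\mathcal I$. Hence $\mathcal Q\subseteq\mathcal G[\eta/2]$, and consequently $\mathcal K(\eta)\subseteq\mathcal S$.

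Each minimization in Algorithm A has the form (3). The set $\mathcal W$ consists of the constraints defining $\mathcal L$ and the $i_j$ with $j\in\mathcal J$, and $z$ is the point with coordinates $-r\sigma$.

If the algorithm returns a minimizer, we are done. Otherwise let $\mathcal H=\{g^T\xi\le-r/2\}$, which contains $\mathcal K(\eta)$ by Theorem 3.1. On $\mathcal N(c)$ we have $g^T\xi\ge-2p^2\delta$. This exceeds $-r/2$, because $\delta<(2p)^{-2p-2}=r/(4p^2)$. □

## 4 Identifying the active set of a nearby problem

### 4.1 Finding one nearly active constraint

The neighborhoods $\mathcal N(c)$ have a fixed size on a logarithmic scale of the slacks. The number needed to cover $\mathcal G[\eta]$ therefore grows only like a power of $\log(1/\eta)$, and a cutting-plane search pays the logarithm of that number.

We use two classical facts (see Matoušek [18, Sections 1.4 and 6.1]):

- Every nonempty finite set $Z\subset\mathbb R^p$ has a *centerpoint*. This is a point $c\in{\rm conv}\,Z$ such that every closed halfspace containing $c$ contains at least $|Z|/(p+1)$ points of $Z$.
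- Any $M$ closed halfspaces in $\mathbb R^p$ produce at most $\sum_{k\le p}\binom Mk\le(M+1)^p$ distinct membership patterns.

**Lemma 4.1** *Let $\mathcal G$ be a section of dimension $p\ge1$, let $\theta\in(0,1/4]$, and set $\eta=\theta/m$. With $O(T(\theta)/n)$ subspace minimizations, one finds either a minimizer of $f$ on $\mathcal L$ that belongs to $\mathcal G$, or an index $i\in\mathcal I$ such that*

$$t_i(x)<\theta\quad\text{for all }x\in\mathcal K(\eta). \tag{9}$$

**Proof.** Consider the thresholds $\eta(1+\delta)^k\le1$, for $k=0,1,\dots$. Their number $N$ is at most $1+2\log(1/\eta)/\delta$. Partition $\mathcal G[\eta]$ according to which of the inequalities $t_i(x)\ge\eta(1+\delta)^k$ hold, and let $Z$ contain one point of each nonempty part. If $z$ represents the part containing $x$, then $x\in\mathcal N(z)$. Moreover,

$$\log|Z|\le p\log(mN+1)=O\big(n(n\log2n+\log m+\log\log(1/\theta))\big). \tag{10}$$

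We maintain a polytope $\mathcal P$ with $\mathcal K(\eta)\subseteq\mathcal P\subseteq\mathcal G$, starting from $\mathcal P=\mathcal G$. Define

$$\mathcal P^+=\{z\in\mathcal G[\eta]\mid \mathcal N(z)\cap\mathcal P\ne\emptyset\}.$$

The condition $x\in\mathcal N(z)$ is a system of linear inequalities in the pair $(x,z)$. Thus $\mathcal P^+$ is the projection of a polytope, and is closed and convex.

While $Z\cap\mathcal P^+$ is nonempty, apply Lemma 3.2 at one of its centerpoints $c$, which lies in $\mathcal G[\eta]$. If a minimizer is returned, stop. Otherwise replace $\mathcal P$ by $\mathcal P\cap\mathcal H$.

By (8), the point $c$ does not belong to the new $\mathcal P^+$. Some closed halfspace containing $c$ is therefore disjoint from that set. It follows that $|Z\cap\mathcal P^+|$ is multiplied by at most $1-1/(p+1)$, so the loop ends after at most $(p+1)\log|Z|+1$ cuts. Each cut costs $O(n^2)$ subspace minimizations, and (10) gives the stated count.

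When $Z\cap\mathcal P^+$ is empty, $\mathcal P$ contains no point of $\mathcal G[\eta]$, since the representative of such a point would belong to $\mathcal P^+$. Suppose that, for every $i\in\mathcal I$, some point of $\mathcal P$ satisfied $t_i\ge\theta$. The average of these at most $m$ points would lie in $\mathcal P\cap\mathcal G[\eta]$, which is impossible. Hence $\max_{\mathcal P}t_i<\theta$ for some $i$. This index is found by linear programming and satisfies (9). □

The set $Z$, the centerpoints and the tests of membership in $\mathcal P^+$ are all obtained from finitely many systems of linear inequalities. This work may be exponential, but it requires no further information on $f$.

### 4.2 Choosing the perturbation

The constraint found in Lemma 4.1 need not be active at the solution. We make it active by moving it inwards. Later constraints are moved by geometrically decreasing amounts, so that no earlier multiplier can change sign.

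**Algorithm B.** Set $\mathcal G_0=\mathcal F$. For $k=0,1,\dots$:

1. If $\mathcal G_k$ is a single point, return it.
2. Apply Lemma 4.1 to $\mathcal G_k$ with $\theta_k=\epsilon(2m)^{-k}$. If a minimizer is found, return it.
3. Otherwise, let $i_k$ be the index found, and set
$$\mathcal G_{k+1}=\Big\{x\in\mathcal G_k\ \Big|\ s_{i_k}(x)=\theta_k\max_{\mathcal G_k}s_{i_k}\Big\}.$$

**Proof of Theorem 2.1.** Consider an iteration $k$ that reaches Step 3. Write $\omega_i^k=\max_{\mathcal G_k}s_i$, and let $y^k$ minimize $f$ on $\mathcal G_k[\theta_{k+1}]$. This point is used only in the analysis. Since $\theta_{k+1}=\theta_k/(2m)$, property (9) reads

$$x\in\mathcal G_k\ \text{ and }\ f(x)\le f(y^k)\quad\Longrightarrow\quad s_{i_k}(x)<\theta_k\,\omega^k_{i_k}. \tag{11}$$

This applies in particular to $x=y^k$. The value prescribed in Step 3 is therefore strictly between the minimum and the maximum of $s_{i_k}$ on $\mathcal G_k$. Hence $\mathcal G_{k+1}$ is a section whose dimension is exactly one less than that of $\mathcal G_k$.

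Lemma 4.1 is thus applied at most $n$ times. Since $T(\theta_k)=O(T(\epsilon))$ for $k<n$, the total number of subspace minimizations is $O(T(\epsilon))$.

Suppose that the algorithm returns $x$ at iteration $\ell$. Then $x\in\mathcal G_\ell$ minimizes $f$ on the affine hull of $\mathcal G_\ell$, which is defined by the constraints $i_0,\dots,i_{\ell-1}$. Therefore

$$\nabla f(x)=\sum_{k=0}^{\ell-1}\lambda_k\,a_{i_k} \tag{12}$$

for some real numbers $\lambda_k$. We prove that they are positive by downward induction on $k$.

Assume that $\lambda_j>0$ for all $j>k$. The point $x$ belongs to $\mathcal G_k$ and satisfies $s_{i_k}(x)=\theta_k\omega^k_{i_k}$, so (11) implies $f(y^k)<f(x)$. By convexity,

$$0>\nabla f(x)^T(y^k-x)=\sum_{j=0}^{\ell-1}\lambda_j\big(s_{i_j}(y^k)-s_{i_j}(x)\big). \tag{13}$$

The terms with $j<k$ vanish, because both points lie in $\mathcal G_k$. For $j>k$, the function $s_{i_j}$ is not constant on $\mathcal G_j\subseteq\mathcal G_k$, and hence

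$$s_{i_j}(y^k)\ge\theta_{k+1}\,\omega^k_{i_j}\ge\theta_j\,\omega^j_{i_j}=s_{i_j}(x).$$

These terms are thus nonnegative, and the term $j=k$ in (13) must be negative. But $s_{i_k}(y^k)<s_{i_k}(x)$ by (11), so $\lambda_k>0$.

Finally, set $\Delta b_{i_k}=s_{i_k}(x)\le\epsilon\,\omega_{i_k}$ for $k<\ell$, and $\Delta b_i=0$ for the other constraints. Then $x\in\mathcal F_\Delta$, and (12) is the first-order optimality condition on $\mathcal F_\Delta$. It is sufficient by convexity, so $x$ is $\epsilon$-exact. □

Observe that the selected constraints have independent normals and strictly positive multipliers, even if the original problem is degenerate.

### 4.3 Polynomial auxiliary work for simple bounds

For a box, the centerpoints can be replaced by centers of ellipsoids, at the price of the double logarithm.

**Theorem 4.2** *Suppose that AS.1 and AS.2 hold, that $\mathcal F$ is a box, and that $\epsilon\in(0,1/4]$. Then a deterministic algorithm finds an $\epsilon$-exact point with $O(n^6(n\log2n+\log(1/\epsilon)))$ subspace minimizations. It uses in addition a number of arithmetic operations, comparisons and square roots that is polynomial in $n$ and $\log(1/\epsilon)$.*

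**Proof.** We keep Algorithm B and implement Lemma 4.1 differently. Every section is a box, which we scale to $[0,1]^p$. The $2p$ functions $t_i$ are then $x_j$ and $1-x_j$. The coordinates in Lemma 3.2 are obtained by selecting the nearer bound of each variable.

Set $\gamma=\delta\eta/2$ and $\mathcal B_i=\{x\in\mathcal G\mid t_i(x)\ge\theta\}$. Let $\mathcal T_i$ be the set of points within Euclidean distance $\gamma$ of $\mathcal K(\eta)\cap\mathcal B_i$. Either $\mathcal T_i$ contains a ball of radius $\gamma$, or it is empty and (9) holds for $i$.

For each $i\in\mathcal I$, we maintain an ellipsoid containing $\mathcal T_i$, initially the ball of radius $n$ around the center of the box. Let $z^i$ be its center, and let $x^i$ be the projection of $z^i$ onto the box $\mathcal B_i$. Each step produces a central cut for one of these ellipsoids, as follows.

If $\|z^i-x^i\|_2>\gamma$ for some $i$, then $(z^i-x^i)^T(x-z^i)\le0$ for all $x\in\mathcal T_i$, which is such a cut.

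Otherwise, apply Lemma 3.2 at the average $c$ of the $x^i$, which belongs to $\mathcal G[\eta]$. If no minimizer is returned, write $\mathcal H=\{x\mid h^T(x-c)\le-\beta\}$ with $\|h\|_2=1$. Since $c-\delta\eta h\in\mathcal N(c)$, property (8) gives $\beta>2\gamma$. Because $c$ is the average of the $x^i$, some $i$ satisfies $h^T(x^i-c)\ge0$. For this $i$ and all $x\in\mathcal T_i$,

$$h^T(x-c)\le-\beta+\gamma<-\gamma\le h^T(z^i-c),$$

which is again a central cut.

The ellipsoid update multiplies the volume by at most $e^{-1/(2p+2)}$ (see [12]; for $p=1$ it is bisection). Once an ellipsoid has received more than $2p(p+1)\log(n/\gamma)$ cuts, its volume is less than that of a ball of radius $\gamma$, and we return its index.

This takes $O(n^3\log(n/\gamma))$ steps, each with $O(n^2)$ subspace minimizations and polynomial arithmetic work. Algorithm B uses the procedure at most $n$ times, always with $\log(n/\gamma)=O(n\log2n+\log(1/\epsilon))$. The result follows. □

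## 5 Solving the unperturbed problem

The same tools solve (1) itself. Let $x_*$ be any solution of (1), and define

$$\rho=\min\Big\{\frac14,\ \min_{i:\,s_i(x_*)>0}\frac{s_i(x_*)}{\omega_i}\Big\}.$$

This number is always positive. It involves neither the multipliers nor the curvature of $f$.

**Theorem 5.1** *Suppose that AS.1 and AS.2 hold. Then a deterministic algorithm, which is not given $\rho$, finds an exact solution of (1) with $O(T(\rho))$ subspace minimizations and finite auxiliary work.*

**Proof.** A *trial* with parameter $\theta$ is Algorithm B with two changes: every $\theta_k$ is replaced by $\theta$, and Step 3 sets $\mathcal G_{k+1}=\{x\in\mathcal G_k\mid s_{i_k}(x)=0\}$. The trial is abandoned if this set is empty. If a point is returned, we evaluate its gradient and test the optimality conditions of (1). The dimension decreases at each iteration, so a trial costs $O(T(\theta))$ subspace minimizations.

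Suppose that $\theta\le\rho$ and $x_*\in\mathcal G_k$. Then $x_*$ minimizes $f$ on $\mathcal G_k$, and (9) gives $s_{i_k}(x_*)<\theta\omega_{i_k}\le\rho\,\omega_{i_k}$. By the definition of $\rho$, we have $s_{i_k}(x_*)=0$, so $x_*\in\mathcal G_{k+1}$. The trial therefore returns a feasible point that minimizes $f$ on a set containing $x_*$. This point solves (1).

Now let $k_0=\lceil n\log2n+\log m\rceil$, and run trials with $\theta=2^{-2^k}$ for $k=k_0,2k_0,4k_0,\dots$ until one succeeds. The trial with parameter $k$ costs $O(n^5k)$. The last value of $k$ is at most $\max\{k_0,2\log_2\log_2(1/\rho)\}$, and summing the costs gives $O(T(\rho))$. □

Because $\rho$ enters through a double logarithm, very crude lower bounds on it are enough. We give two consequences, whose proofs are in the appendix. The first concerns bounds subject to random errors.

**Corollary 5.2** *Fix $f$ satisfying AS.1 and the normals $a_i$. Let the $b_i$ be independent random variables with densities at most $1/(\nu\bar\omega_i)$, where $\nu\in(0,1]$ and $\bar\omega_i>0$. Suppose that, almost surely, AS.2 holds and $\omega_i\le\bar\omega_i$ for all $i$. Then, for every $\pi\in(0,1/4]$, the algorithm of Theorem 5.1 solves the sampled problem exactly with $O(T(\nu\pi))$ subspace minimizations, with probability at least $1-\pi$.*

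For a box, the count remains $O(n^6\log2n)$ when the noise level $\nu$ and the failure probability $\pi$ are both as small as $2^{-2^n}$. The second consequence involves no randomness.

**Corollary 5.3** *Suppose that AS.1 and AS.2 hold and that $f$ is a polynomial of degree $D$. Suppose also that its coefficients, the entries of the $a_i$ and the $b_i$ are integers of absolute value at most $2^L$, with $L\ge1$. Then the algorithm of Theorem 5.1 solves (1) exactly with*

$$O\big(n^5(n\log(nD)+\log m+\log L)\big)$$

*subspace minimizations.*

Such a polynomial may have exponentially many coefficients, so the algorithm generally stops long before it could have determined $f$. The double logarithm is needed here, because the lower bound on $\rho$ used in the proof is doubly exponentially small.

## 6 Conclusion

We have shown that a perturbation of the bounds alone, even a doubly exponentially small one, reduces convex minimization on a polytope to polynomially many equality-constrained minimizations of the same function. Under AS.1 and AS.2, the count is independent of the function. The backward error of [11] thus serves not only to decide when to stop, but also to bound the combinatorial cost of the inequality constraints.

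The results are theoretical. The exponents are large, the subproblems are assumed to be solved exactly, and no claim of practical efficiency is made. Two questions are left open. The first is whether the double logarithm is compatible with polynomial auxiliary work. The second is whether the dependence on $\rho$ can be removed from Theorem 5.1, which would give a polynomial count for the unperturbed problem and every function satisfying AS.1.

## A Proofs of Corollaries 5.2 and 5.3

**Proof of Corollary 5.2.** We use a conditioning argument of a kind familiar in smoothed analysis (see Spielman and Teng [21]). Let $x_*$ be the solution of (1) of least Euclidean norm. Let $x_*^i$ be the least-norm solution when constraint $i$ is deleted. It exists by AS.1 and does not depend on $b_i$.

Suppose that $s_i(x_*)>0$. Then $x_*$ is a local, hence global, minimizer of the problem without constraint $i$. It is also a local, hence global, minimizer of the norm on the convex solution set of that problem. Thus $x_*=x_*^i$.

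The event $0<s_i(x_*)<\tau\omega_i$ therefore implies

$$a_i^Tx_*^i-\tau\bar\omega_i<b_i<a_i^Tx_*^i .$$

Conditionally on the other bounds, this has probability at most $\tau/\nu$. Taking $\tau=\nu\pi/m$ and summing over $i$, we obtain $\rho\ge\nu\pi/m$ with probability at least $1-\pi$. Since $T(\nu\pi/m)=O(T(\nu\pi))$, Theorem 5.1 gives the result. □

**Proof of Corollary 5.3.** We use the following case of the main theorem of Jeronimo, Perrucci and Tsigaridas [14]. Let $C$ be a compact connected component of the real zero set of $M$ polynomials in $N\ge2$ variables, and let $h$ be a further polynomial. Suppose that all these polynomials have degree at most an even integer $D$, and integer coefficients of absolute value at most $H$. Then $\min_C h$ is either zero or of absolute value at least

$$\Big(2^{4-N/2}\max\{H,2N+2M\}\,D^N\Big)^{-N2^ND^N}. \tag{14}$$

By AS.1, the degree $D$ of $f$ is even and positive. Moreover, $f$ is strictly convex. Otherwise it would be affine on a segment, hence on a whole line, and would have an unbounded level set.

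Let $x_*$ be the solution of (1). Its gradient is a combination of a linearly independent set $\mathcal W$ of active normals. By strict convexity and independence, the system

$$s_i(x)=0\quad(i\in\mathcal W),\qquad \nabla f(x)=\sum_{i\in\mathcal W}\lambda_ia_i$$

has exactly one real solution $(x_*,\lambda_*)$. It has $N\le2n$ unknowns and as many equations. If $N=1$, we add a second unknown and require it to be zero.

Apply (14) with $h=s_i$ and $H=D2^L$. Every positive slack at $x_*$ is then at least $\exp(-LD^{O(n)})$. Cramer's rule applied to the vertices of $\mathcal F$ gives $\omega_i\le2^{O(nL+n\log n)}$. Hence

$$\log\log(1/\rho)=O(n\log D+\log L),$$

and the conclusion follows from Theorem 5.1. □
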